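# Optimal Subsampling for Ridge Parameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A common shortcut in large-scale ridge regression is to tune on a subsample and carry the result over to the full data. The theory of optimal subsampling, however, is mostly concerned with fitting. In this paper, we determine how many responses are needed to choose a ridge parameter at which the full-sample estimator asymptotically attains the oracle risk. Let $n$ be the sample size and $d$ the order of the oracle risk in units of the noise variance. For every design matrix and every bounded mean vector, a uniform subsample of size $r\gg n/\sqrt d$ suffices. Under a regularity condition on the hat matrix, no choice of subsampling probabilities and no deterministic selection improves this order. Cluster sampling can improve it polynomially. When the hat matrices have bounded absolute row sums, as for discrete smoothing splines, a multilevel cluster plan succeeds with $r\gg n\log^2 n/d$. This condition, including the logarithm, is necessary for every plan chosen without the responses. For Gaussian covariates, no such plan improves on $n/\sqrt d$. In both cases, sequential sampling gains at most logarithmic factors.

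## 1 Introduction

Regression relates a response vector $y\in\mathbb R^n$ to an $n\times p$ design matrix $X$. We write
$$y=f+e,$$
where the errors are independent with unit variance, and $f=X\beta$ if the linear model is correct. The ridge estimator of Hoerl and Kennard (1970) has fitted values $H_\lambda y$, where
$$H_\lambda=X(X^\top X+\lambda I)^{-1}X^\top .$$
Its risk is
$$R_f(\lambda)=\mathbb E\|H_\lambda y-f\|^2=\|(I-H_\lambda)f\|^2+V(\lambda),\qquad V(\lambda)=\operatorname{tr}H_\lambda^2. \tag{1.1}$$
The first term increases with $\lambda$ and the second decreases. The aim of tuning is to reach the oracle risk $R_f^*=\min_\lambda R_f(\lambda)$. With all $n$ responses, the criterion of Mallows (1973) and generalized cross-validation (Golub et al., 1979) do so asymptotically under suitable conditions; see Li (1986) and Kneip (1994).

For large datasets, much work has gone into fitting from a few observations. Randomized methods include leverage score sampling (Ma et al., 2015) and volume sampling (Dereziński and Warmuth, 2018). Wang et al. (2019) select the subsample deterministically. Chen and Price (2019) and Gajjar et al. (2026) bound the number of responses needed to approximate a given least squares or ridge fit. Chen and Zhang (2022) derive subsampling probabilities for ridge regression. They also propose to run cross-validation on the subsample and extrapolate the selected parameter to the full sample.

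Existing justifications for such an extrapolation rely on a known relation between the best parameter and the sample size. Marron (1987), Hall and Robinson (2009) and Sun et al. (2021) rescale by an asymptotic rate. Liu and Dobriban (2020) correct cross-validation under an isotropic random-effects model. Without such structure, extrapolating the bias curve in the penalty can be unstable (arXiv:2612.50236).

This paper asks how small the subsample can be when $f$ is only assumed bounded, and how it should be drawn. We require $R_f(\widehat\lambda)/R_f^*\to1$ whenever $R_f^*$ is of order $d$. For the regular designs of Section 2.3, the subsample size must grow faster than the following quantities. In the first two columns this is also sufficient.

| Design matrix | Unclustered plans | All response-free plans | Sequential plans |
|---|---|---|---|
| Bounded absolute row sums of $H_\lambda$ | $n/\sqrt d$ | $n\log^2n/d$ | $n/d$ |
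| Gaussian rows | $n/\sqrt d$ | $n/\sqrt d$ | $n/\sqrt{d\log n}$ |

Unclustered plans include sampling with arbitrary probabilities, such as those of Chen and Zhang, as well as deterministic selection. For these designs, therefore, optimizing the probabilities cannot change the order, while positive dependence between the inclusions can. For the discrete cubic smoothing spline at $d\asymp n^{1/5}$, the threshold falls from $n^{9/10}$ to $n^{4/5}\log^2n$.

Several ingredients have precedents. The factor $\sqrt d$ is the familiar one from signal detection (Ingster, 1993) and from estimating signal strength (Dicker, 2014; Kong and Valiant, 2018). The value of clusters for estimating a variance component goes back to Robertson (1959); see also Sun et al. (2011). Trading the number of clusters against their size over geometric scales follows Levin's work-investment strategy (see Goldreich, 2017) and multilevel Monte Carlo (Giles, 2008). Jamieson et al. (2016) found logarithmic costs for an unknown scale in searching for a biased coin. To our knowledge, the oracle inequalities and the matching thresholds for tuning are new.

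Section 2 sets up the framework and proves the upper and lower bounds. Section 3 summarizes the algorithm, and Section 4 works out examples.

## 2 Methodology

### 2.1 Subsampling framework

Throughout, $n\ge2$, the matrix $X\neq0$ is known, $e\sim N(0,I)$, and $\|f\|_\infty\le b$ for a known constant $b>0$. The dimension $p$ is arbitrary, and $f$ need not lie in the column space of $X$. We allow $\lambda\in[0,\infty]$, where $H_0$ is the projection onto that column space and $H_\infty=0$. The cost of a procedure is the number of responses it reads.

**Step 1.** Draw a set $S\subset\{1,\dots,n\}$ according to a sampling plan, and read $y_S$.

**Step 2.** Compute $\widehat\lambda$ from $X$, $S$ and $y_S$.

For $1\le r\le n$, we distinguish three classes of plans of size $r$.

- A plan is *response-free* if $S$ is independent of $y$, its law depends only on $X$, and $\mathbb E|S|\le r$.
- A response-free plan is *unclustered* if there are numbers $\pi_i\geq 0$ with $\sum_i\pi_i\le r$ such that $\mathbb P(i\in S)\le\pi_i$ and $\mathbb P(i,j\in S)\le\pi_i\pi_j$ for $i\ne j$. Examples are Poisson sampling and sampling with replacement with any probabilities, stratified simple random sampling, determinantal sampling, and deterministic selection.
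- A plan is *sequential* if it reads at most $r$ responses and may choose each index using the responses already read.

There are two questions.

1. How close to the oracle can a subsample of size $r$ bring us?
2. Which plan needs the fewest responses?

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### 2.2 Ridge parameter selection

Fix an accuracy $\varepsilon\in(0,1)$ and put $\eta=\varepsilon/100$. In this subsection, constants $c,C>0$ depend only on $\varepsilon$ and $b$.

We discretize the variance rather than the parameter. Given $D\ge1$, define $\lambda_0>\lambda_1>\cdots$ by
$$V_k:=V(\lambda_k)=\min\{D(1+\eta)^k,\,V(0)\},$$
stopping at the first index with $\lambda_k=0$. Write $R_k=R_f(\lambda_k)$. If the grid has only one point, then $R_f(0)\le R_f^*+D$ and no sampling is needed. Otherwise, for fixed $s,t>0$,
$$\sum_l(l+1)^sV_l^{-t}\le C_{s,t}\,D^{-t}. \tag{2.1}$$

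In the spirit of Lepski (1990), selection reduces to pairwise comparisons.

**Lemma 1.** *Suppose that the numbers $T_{kl}=-T_{lk}$ satisfy*
$$|T_{kl}-(R_k-R_l)|\le4\eta(R_k+R_l)\quad\text{for all }k<l. \tag{2.2}$$
*If $\widehat k$ minimizes $\max_lT_{kl}$, then $R_{\widehat k}\le(1+\varepsilon)R_f^*+2D$.*

*Proof.* Take the largest grid point not exceeding a minimizer $\lambda^*$ of $R_f$. Its bias is no larger than that of $\lambda^*$, and its variance is at most $(1+\eta)V(\lambda^*)+D$. Hence the best grid index $k^*$ satisfies $R_{k^*}\le(1+\eta)R_f^*+D$.

By (2.2), $\max_lT_{k^*l}\le8\eta R_{k^*}$. Therefore
$$(1-4\eta)R_{\widehat k}-(1+4\eta)R_{k^*}\le T_{\widehat kk^*}\le8\eta R_{k^*},$$
and the claim follows. ∎

With a uniform subsample, the comparisons can be made by inverse probability weighting.

**Theorem 1.** *Include each index independently with probability $q=r/n$. For every $X$ there is a rule $\widehat\lambda$ such that, for every $f$ with $\|f\|_\infty\le b$, with probability at least $1-\varepsilon$,*
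$$R_f(\widehat\lambda)\le(1+\varepsilon)R_f^*+C\,(n/r)^2.$$

*Proof.* For $k<l$, let $M=(I-H_{\lambda_k})^2-(I-H_{\lambda_l})^2$. Then $0\preceq M\preceq(I-H_{\lambda_k})^2$ and $M\preceq2H_{\lambda_l}$, so $\|Mf\|^2\le R_k$ and $\|M\|_F^2\le4V_l$. With inclusion indicators $\xi_i$, set
$$T_{kl}=q^{-2}\sum_{i\ne j}M_{ij}\xi_i\xi_jy_iy_j+q^{-1}\sum_iM_{ii}\xi_i(y_i^2-1)+V_k-V_l .$$

Put $z_i=\xi_iy_i/q-f_i$ and $z_i'=\xi_i(y_i^2-1)/q-f_i^2-2f_iz_i$. The pairs $(z_i,z'_i)$ are independent and centered, and both components have variance at most $C/q$. Expanding gives
$$T_{kl}-(R_k-R_l)=2z^\top Mf+\sum_{i\ne j}M_{ij}z_iz_j+\sum_iM_{ii}z_i' .$$
The second moment of this error is at most $C(R_k/q+V_l/q^2)$.

By Chebyshev's inequality, (2.2) fails for the pair $(k,l)$ with probability at most $C/(q^2V_l)$. By (2.1), these probabilities sum to at most $C/(q^2D)$. Take $D$ to be a large multiple of $q^{-2}$ and apply Lemma 1. ∎

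To do better, we estimate individual coordinates of the bias from clusters of responses. The bias may be spread out or concentrated on a few coordinates, so no single cluster size works. The next lemma uses all sizes together.

**Lemma 2.** *Let $W$ be an $n\times n$ matrix with $\|W\|\le1$ and absolute row sums at most $A$, where $A\ge1$. Let $1\le v\le n$, $0<\alpha\le1/2$ and $\ell=\log(2nA/\alpha)$. There are a response-free plan of expected size at most $C\alpha^{-4}A^2\ell^2n/v$, a statistic $\widehat Q$, and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le2\alpha$, such that*
$$\mathbb E\left\{\big|\widehat Q-\|Wy\|^2\big|\,1_{\mathcal E}\right\}\le C\alpha\left(\mathbb E\|Wy\|^2+v\right).$$

*Proof.* Write $a=Wy$ and define
$$\tau_j=2^j\alpha\sqrt{v/n},\qquad u_j=\frac{A}{\alpha\tau_j},\qquad m_j=C_0\ell\,(u_j^2+u_j), \tag{2.3}$$
where $C_0$ is a large constant. Let $J$ be the first index with $\tau_J\ge A(b+2\ell)$. Then $J\le C\ell$ and $\tau_J\le CA\ell$.

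*The plan.* At each level $j=0,\dots,J$, draw $4^j$ centers $i_{js}$ independently and uniformly from $\{1,\dots,n\}$. For each center $i=i_{js}$, draw a fresh cluster that contains each index $h$ independently with probability $p_h=\min\{1,m_j|W_{ih}|/A\}$. Estimate $a_i$ by
$$\widehat a_{js}=\sum_{h\text{ in the cluster}}W_{ih}y_h/p_h. \tag{2.4}$$
The expected number of responses read is at most
$$\sum_{j\le J}4^jm_j\le C_0\ell\left\{(J+1)\frac{A^2n}{\alpha^4v}+\frac{2A\tau_Jn}{\alpha^3v}\right\}\le C\,\frac{A^2\ell^2n}{\alpha^4v}.$$

*The event.* Let $\mathcal E$ be the event that $\|a\|_\infty\le\tau_J$ and $|\widehat a_{js}-a_{i_{js}}|\le\alpha\tau_j$ for all $j,s$. The first condition fails with probability at most $2ne^{-2\ell^2}\le\alpha$.

Given its center $i$, the error $\widehat a_{js}-a_i$ is a sum of independent centered terms $\pm(A/m_j)(\xi_h-p_h)y_h$, where $\xi_h$ is the inclusion indicator. For $t\ge2$, the $t$th absolute moment of such a term is at most $p_h\,t!\,(CA/m_j)^t$. Since $\sum_hp_h\le m_j$, Bernstein's inequality gives
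$$\mathbb P(|\widehat a_{js}-a_i|>\alpha\tau_j)\le2\exp\{-cm_j/(u_j^2+u_j)\}=2e^{-cC_0\ell}.$$
There are at most $4^{J+1}\le e^{C\ell}$ clusters. Thus $\mathbb P(\mathcal E^c)\le2\alpha$ when $C_0$ is large.

*The statistic.* Define
$$\phi_j(t)=\min\{(t^2-\tau_j^2)_+,\,3\tau_j^2\},\qquad \widehat Q=n\sum_{j\le J}4^{-j}\sum_{s\le4^j}\phi_j(\widehat a_{js}). \tag{2.5}$$
Let $Q'$ be the same expression with $a_{i_{js}}$ in place of $\widehat a_{js}$. The sum $\sum_{j\le J}\phi_j(t)$ telescopes. It is always at most $t^2$, and it equals $(t^2-\tau_0^2)_+$ when $|t|\le\tau_J$. Hence $\mathbb E(Q'\mid y)$ is within $\alpha^2v$ of $\|a\|^2$ when $\|a\|_\infty\le\tau_J$. Also,
$$\operatorname{var}(Q'\mid y)\le n\sum_j4^{-j}\,3\tau_j^2\sum_i\phi_j(a_i)\le3\alpha^2v\|a\|^2\le\alpha^2(\|a\|^2+v)^2.$$

The function $\phi_j$ is $4\tau_j$-Lipschitz and vanishes on $[-\tau_j,\tau_j]$. On $\mathcal E$, therefore,
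$$|\widehat Q-Q'|\le4\alpha n\sum_j4^{-j}\sum_s\tau_j^2\,1\{|a_{i_{js}}|\ge\tau_j/2\}.$$
Since $\sum_j\tau_j^2\,1\{\tau_j\le2|t|\}\le16t^2/3$, the right side has mean at most $22\alpha\|a\|^2$ given $y$. Adding the three errors proves the lemma. ∎

The cost of a cluster is governed by the Lebesgue constant
$$\Lambda=\sup_{\lambda}\max_i\sum_j|(H_\lambda)_{ij}|,$$
which always lies between $1$ and $\sqrt n$. When $\Lambda$ is bounded, the remainder of Theorem 1 can be reduced almost to its square root.

**Theorem 2.** *For every $X$ there are a response-free plan of size $r$ and a rule $\widehat\lambda$ such that, for every $f$ with $\|f\|_\infty\le b$, with probability at least $1-\varepsilon$,*
$$R_f(\widehat\lambda)\le(1+\varepsilon)R_f^*+C\Lambda^2\,(n/r)\log^2n.$$

*Proof.* For $k\le l$, let $W_{kl}=H_{\eta\lambda_l}-H_{\lambda_k}$ and $B_{kl}=\|W_{kl}f\|^2$. We first show that
$$|(B_{kl}-B_{ll}+V_k-V_l)-(R_k-R_l)|\le\eta(R_k+R_l). \tag{2.6}$$
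The null space of $XX^\top$ contributes nothing to the left side. For an eigenvalue $\mu>0$, put
$$s=\frac{\lambda_k}{\lambda_k+\mu},\qquad s'=\frac{\lambda_l}{\lambda_l+\mu},\qquad s''=\frac{\eta\lambda_l}{\eta\lambda_l+\mu}.$$
Then $0\le s-s'\le s(1-s')$ and $s''(1-s')\le\eta s'$. Consequently,
$$0\le s^2-s'^2-\{(s-s'')^2-(s'-s'')^2\}=2s''(s-s')\le\eta(s^2+s'^2).$$
Summing over an eigenbasis, weighted by the squared coordinates of $f$, gives (2.6).

We have $0\preceq W_{kl}\preceq I-H_{\lambda_k}$ and $W_{kl}\preceq H_{\lambda_l}/\eta$, and these matrices commute. Thus $B_{kl}\le R_k$ and $\|W_{kl}\|_F^2\le V_l/\eta^2$. The variable $\|W_{kl}y\|^2-\|W_{kl}\|_F^2$ has mean $B_{kl}$ and variance at most $4B_{kl}+2\|W_{kl}\|_F^2$.

Apply Lemma 2 to each $W_{kl}$ with $A=2\Lambda$, $v=V_l$ and $\alpha=\alpha_l:=\alpha_0(l+1)^{-3}$. Put $\widehat B_{kl}=\widehat Q_{kl}-\|W_{kl}\|_F^2$. Markov's inequality gives
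$$\mathbb P\{|\widehat B_{kl}-B_{kl}|>\eta(R_k+V_l)\}\le C(\alpha_l+V_l^{-1/2}).$$
By (2.1), these probabilities sum over $k\le l$ to at most $C(\alpha_0+D^{-1/2})$. This is at most $\varepsilon$ when $\alpha_0$ is a small constant and $D$ exceeds a large constant. Outside the exceptional event, (2.6) shows that
$$T_{kl}=\widehat B_{kl}-\widehat B_{ll}+V_k-V_l\qquad(k<l) \tag{2.7}$$
satisfies (2.2).

The union of all the clusters has expected size at most
$$C\Lambda^2n\log^2n\sum_l(l+1)^{15}/V_l\le C\Lambda^2n\log^2n/D.$$
Take $D$ to be a large multiple of $\Lambda^2(n/r)\log^2n$ and apply Lemma 1. ∎

The sampled responses may be reused in the final fit. The loss $\|H_{\lambda_k}y-f\|^2$ has variance at most $4R_k$. By (2.1), all losses on the grid are within a factor $1\pm\eta$ of their risks with probability at least $1-C/D$. After adjusting constants, both theorems therefore also hold for the realized loss $\|H_{\widehat\lambda}y-f\|^2$.

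### 2.3 Optimal subsampling

We now show that both remainders have the right order. Consider a sequence of designs with reference parameters $\bar\lambda=\bar\lambda_n\in(0,\infty)$. Write $H=H_{\bar\lambda}$ and $d=\operatorname{tr}H$. The sequence is *regular* if, for constants $\gamma>0$ and $\kappa\ge1$ and all large $n$,
$$n^\gamma\le d\le n^{2/3-\gamma},\qquad \max_iH_{ii}\le\kappa d/n,\qquad \operatorname{tr}H^2(I-H)\ge d/\kappa. \tag{2.8}$$
The second condition says that the ridge leverage scores are balanced. The third says that changing $\bar\lambda$ by a constant factor changes the variance by an amount of order $d$, so that tuning matters. Constants may now depend on $\gamma$ and $\kappa$.

A procedure is *efficient* if $R_f(\widehat\lambda)/R_f^*\to1$ in probability for every sequence $f$ with $\|f\|_\infty\le b$ and $R_f^*\asymp d$. Taking worst-case sequences shows that the convergence is then uniform over $cd\le R_f^*\le Cd$, for any fixed $c$ and $C$.

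Put $c_0=1/(2\kappa)$. Let $P$ project onto the eigenvectors of $H$ with eigenvalues in $[c_0,1-c_0]$, and let $d_0$ be its rank. The other eigenvalues contribute at most $c_0d$ to $\operatorname{tr}H^2(I-H)$, and $P\preceq H/c_0$. Hence
$$c_0d\le d_0\le d/c_0,\qquad \max_iP_{ii}\le Cd/n.$$

The following lemma turns tuning into signal detection.

**Lemma 3.** *For a regular sequence there is a vector $f_0$ in the range of $P$ with the following property. Let $g$ be a random vector with $\|\mathbb E gg^\top\|\le1$. Suppose that, for a constant $c_1>0$ and with probability tending to one,*
$$\|g\|_\infty\le b/2,\qquad\|g\|^2\le d,\qquad\|Pg\|^2\ge c_1d.$$
*Then, for any efficient procedure, the total variation distance between the laws of the observed data under $f=f_0$ and under $f=f_0+g$ tends to one.*

*Proof.* Add up an orthonormal eigenbasis of the range of $P$ with random signs, and scale the sum to have squared norm $4\kappa d$. Each coordinate is sub-Gaussian with variance proxy $O(d/n)$. Some choice of signs therefore gives $f_0$ with $\|f_0\|_\infty=o(1)$.

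If $\|f-f_0\|^2\le d$, then $R_f^*\asymp d$. Indeed, $R_f(\bar\lambda)=O(d)$. For $\lambda\le\bar\lambda$ the variance is at least $d/\kappa$, and for $\lambda\ge\bar\lambda$ the squared bias is at least $c_0^2\|Pf\|^2\ge c_0^2d$.

Next we locate the nearly optimal parameters for $f_0$. Write $\lambda=x\bar\lambda$. Let $\bar\lambda\nu_j$ be the positive eigenvalues of $XX^\top$, and let $\theta_j$ be the corresponding coordinates of $f_0$. On the range of $P$ we have $\nu_j\asymp1$. For $x\le1$,
$$\frac{\partial R_{f_0}}{\partial x}=\sum_j\frac{2x\nu_j\theta_j^2-2\nu_j^2}{(x+\nu_j)^3}\le Cxd-cd.$$
Also, $R_{f_0}(\bar\lambda)\le(1-c_0/2)\|f_0\|^2$, whereas $R_{f_0}(x\bar\lambda)\ge(1-c_0/4)\|f_0\|^2$ once $x$ exceeds a large constant. There is thus a fixed interval $[x_1,x_2]\subset(0,\infty)$ outside which $R_{f_0}-R_{f_0}^*\ge cd$.

Let a dot denote differentiation in $\log\lambda$, and put $M_\lambda=H_\lambda(I-H_\lambda)^2$. Direct calculation gives
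$$\dot R_f=2f^\top M_\lambda f+\dot V,\qquad|\dot R_f|\le2R_f,\qquad|\ddot R_f|\le4R_f.$$
Suppose that $\|f-f_0\|^2\le d$, $x\in[x_1,x_2]$ and $R_f(\lambda)-R_f^*\le\zeta d$, where $\zeta<1$. Taylor's formula with steps $\pm\sqrt\zeta$ then gives $|\dot R_f(\lambda)|\le C\sqrt\zeta\,d$.

On $[x_1,x_2]$ we have $M_\lambda\succeq cP$. Moreover,
$$\mathbb E\sup_{x\in[x_1,x_2]}|f_0^\top M_\lambda g|\le\mathbb E|f_0^\top M_{x_1\bar\lambda}\,g|+\int_{x_1}^{x_2}\mathbb E|f_0^\top\dot M_\lambda g|\,\frac{dx}{x}=O(\sqrt d).$$
With probability tending to one, it follows that uniformly on this interval
$$\dot R_{f_0+g}-\dot R_{f_0}=2g^\top M_\lambda g+4f_0^\top M_\lambda g\ge cc_1d.$$

For a small fixed $\zeta$, no $\lambda$ then has excess risk at most $\zeta d$ for both $f_0$ and $f_0+g$. By efficiency, the event $R_{f_0}(\widehat\lambda)\le R_{f_0}^*+\zeta d$ has probability tending to one under $f_0$ and to zero under $f_0+g$. ∎

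Call the design *randomly oriented* if its singular values and $\bar\lambda$ are fixed and its left singular vectors are uniformly distributed. A matrix with independent $N(0,\Sigma)$ rows has this form conditionally on its singular values, for any $\Sigma$. In this case $H_{ii}$ has the law of $\sum_jh_jz_j^2/\|z\|^2$, where the $h_j$ are the eigenvalues of $H$ and $z\sim N(0,I_n)$. By chi-square tail bounds, the leverage condition in (2.8) holds almost surely for large $n$, with $\kappa$ enlarged if necessary. Statements about such designs refer to almost every realization, and the plan may depend on the realization.

**Theorem 3.** *Consider a regular sequence of designs.*

1. *An efficient procedure with an unclustered plan of size $r$ exists if and only if $r\sqrt d/n\to\infty$.*
2. *If $\Lambda=O(1)$, an efficient procedure with a response-free plan of size $r$ exists if and only if $rd/(n\log^2n)\to\infty$.*
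3. *If the designs are randomly oriented, an efficient procedure with a response-free plan of size $r$ exists if and only if $r\sqrt d/n\to\infty$.*

*The necessity statements remain true if $f$ is restricted to the linear model $f=X\beta$.*

*Proof.* Sufficiency follows from Theorems 1 and 2 by letting $\varepsilon$ tend to zero slowly. For necessity, pass to a subsequence along which the stated ratio is bounded. Every mean vector used below lies in the column space of $X$.

Let $\Gamma\preceq P$ be a projection of rank at least $d_0/2$. For fixed $0<\delta\le c_0/2$, the vector $g\sim N(0,\delta\Gamma)$ satisfies the conditions of Lemma 3. Given $S$, the two laws of $(y-f_0)_S$ are $N(0,I)$ and $N(0,I+\delta\Gamma_{SS})$. Their Kullback–Leibler divergence is at most $\delta^2\|\Gamma_{SS}\|_F^2/4$. By Pinsker's inequality, the total variation distance for the observed data is at most $\delta\,\mathbb E\|\Gamma_{SS}\|_F$. Since $\delta$ can be arbitrarily small, efficiency requires
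$$\mathbb E\|\Gamma_{SS}\|_F\to\infty. \tag{2.9}$$

*Part 1.* Let $\Pi=\operatorname{diag}(\pi_i)$, so that $\operatorname{tr}P\Pi P\le Crd/n$. Within the range of $P$, let $\Gamma$ project onto the eigenvectors of $P\Pi P$ with the $\lceil d_0/2\rceil$ smallest eigenvalues. These eigenvalues are at most $Cr/n$. Therefore
$$\mathbb E\|\Gamma_{SS}\|_F^2\le\|\Gamma\Pi\Gamma\|_F^2+\sum_i\pi_i\Gamma_{ii}^2\le C\,\frac{r^2d+rd^2}{n^2}.$$
This is bounded when $r=O(n/\sqrt d)$ and $d\le n^{2/3}$, contradicting (2.9).

*Part 2.* We use a sparse alternative, at a level of sparsity that the plan covers poorly. Let $H_{\cdot i}$ be the $i$th column of $H$. For fixed $0<\delta\le1/2$ and a power of two $N\in[d^{3/4},d^{7/8}]$, put
$$g=\theta\sum_{s=1}^N\sigma_sH_{\cdot I_s},\qquad\theta^2=\delta n/N,$$
where the indices $I_s$ and the signs $\sigma_s$ are independent and uniform.

We check the conditions of Lemma 3. First, $\mathbb Egg^\top=\delta H^2$. Both $\|g\|^2$ and $\|Pg\|^2$ have the form $\theta^2\sum_{s,s'}\sigma_s\sigma_{s'}F_{I_sI_{s'}}$ with $0\preceq F\preceq H$. Their means lie between $c\delta d$ and $\delta d$. Their variances are at most
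$$\theta^4N(\kappa d/n)^2+2\theta^4N^2d/n^2=O(d^2/N+d)=o(d^2).$$
Each coordinate of $g$ has variance at most $\kappa n^{-1/3}$. It is a sum of independent centered terms bounded by $\theta\kappa d/n\le\kappa n^{-1/12}$. Bernstein's inequality gives $\|g\|_\infty\to0$ in probability.

We now choose $N$. Given $S$, let
$$w_i=\|H_{Si}\|^2,\qquad U=\kappa|S|d/n,\qquad t=(\log d)/32.$$
Then $\sum_iw_i=\sum_{j\in S}(H^2)_{jj}\le U$, and $\mathbb EU=O(\log^2n)$ by assumption. Call $i$ *heavy* if $\theta^2w_i>t$, that is, if $N<\delta nw_i/t$. Summing over powers of two gives
$$\sum_N\frac Nn\,\#\{i:\ i\text{ is heavy for }N\}\le\frac{2\delta}t\sum_iw_i\le\frac{2\delta U}t.$$
There are at least $c\log n$ admissible values of $N$. Averaging over $S$, we find a nonrandom $N$ for which
$$\frac Nn\,\mathbb E\,\#\{\text{heavy }i\}\le C\delta, \tag{2.10}$$
with $C$ independent of $\delta$. Fix $\delta$ so that $C\delta\le1/2$.

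It remains to show that the other indices, which form a set $L$, carry little information. Let $G=H_{SL}H_{LS}$, so that $\operatorname{tr}G\le U$. For a unit vector $v$ supported on $S$,
$$v_S^\top Gv_S=\sum_{i\in L}(Hv)_i^2\le\max_{i\in L}\sqrt{w_i}\;\|Hv\|_1\le\frac{\sqrt t}\theta\,\Lambda\sqrt{|S|}\le\Lambda\sqrt{tU/\delta}\;d^{-1/16}. \tag{2.11}$$

Given $S$, let $\chi^2$ be the chi-square divergence from $N(0,I)$ of the normal location mixture with random mean $\theta\sigma_1H_{SI_1}1\{I_1\in L\}$. By the Gaussian second-moment formula and the inequality $\cosh x-1\le x^2e^{|x|}$,
$$\chi^2=n^{-2}\sum_{i,j\in L}\left\{\cosh(\theta^2H_{Si}^\top H_{Sj})-1\right\}\le e^t\theta^4n^{-2}\|G\|_F^2.$$
Since $\|G\|_F^2\le\|G\|\operatorname{tr}G$, inequality (2.11) yields
$$N^2\chi^2\le\Lambda\, t^{1/2}U^{3/2}d^{-1/32}.$$
By Jensen's inequality, $\mathbb E\,N\sqrt{\chi^2}\to0$.

Finally, add the $N$ independent summands of $g$ one at a time. Convolution does not increase total variation distance. Given $S$, each addition therefore changes the law by at most $n^{-1}\#\{\text{heavy }i\}+\sqrt{\chi^2}$. By (2.10), the total distance averaged over $S$ is at most $1/2+o(1)$. This contradicts Lemma 3.

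*Part 3.* We may write $P=Z(Z^\top Z)^{-1}Z^\top$, where $Z$ is an $n\times d_0$ standard Gaussian matrix. With probability $1-O(e^{-cn})$ we have $Z^\top Z\succeq nI/4$. In that case $\|P_{SS}\|_F\le4\|Z_S\|_4^2/n$, where $\|\cdot\|_4$ is the Schatten 4-norm.

For $|S|=s\ge d_0$, we have $\mathbb E\|Z_S\|_4^4=sd_0(s+d_0+1)\le3s^2d_0$. The Schatten 4-norm is 1-Lipschitz in the Frobenius norm, so Gaussian concentration gives
$$\mathbb P\left\{\|Z_S\|_4>(3s^2d_0)^{1/4}+2\sqrt{s\log n}\right\}\le n^{-2s}.$$
Take a union bound over $S$ and apply the Borel–Cantelli lemma. Since $\log n=o(\sqrt d)$, almost surely for large $n$,
$$\|P_{SS}\|_F\le C(|S|+d)\sqrt d/n\quad\text{for all }S. \tag{2.12}$$
Thus (2.9) fails for $\Gamma=P$ when $r=O(n/\sqrt d)$. ∎

Two-step methods let a pilot subsample guide further sampling. The next theorem shows that even fully sequential plans cannot change the powers of $d$ in parts 2 and 3.

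**Theorem 4.** *For a regular sequence, an efficient procedure with a sequential plan of size $r$ must have $rd/n\to\infty$. If the designs are randomly oriented, it must have $r\sqrt{d\log n}/n\to\infty$.*

*Proof.* Take $g\sim N(0,\Gamma)$, now with $\Gamma=\delta P$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the law under $f_0$ from the law under $f_0+g$. Convexity and the chain rule give $\mathrm{KL}\le r\max_i\Gamma_{ii}/2\le C\delta rd/n$. Lemma 3 with small $\delta$ proves the first claim.

For the second claim, let $\rho=\max_{|S|\le r}\|\Gamma_{SS}\|_F$ and $z=y-f_0$. Let $S_t$ contain the first $t$ indices read, which we may take to be distinct. Put $m_{it}=\Gamma_{iS_t}z_{S_t}$ and $v_{it}=\|\Gamma_{iS_t}\|^2\le1$. Under $f_0$, the process $\exp(um_{it}-u^2v_{it}/2)$ is a martingale in $t$ for each real $u$.

Following the method of mixtures (de la Peña et al., 2004), integrate over $u\sim N(0,n^2)$. This gives the nonnegative martingale
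$$(1+n^2v_{it})^{-1/2}\exp\left\{\frac{m_{it}^2}{2(v_{it}+n^{-2})}\right\}$$
with mean one. By the maximal inequality and a union bound over $i$, the variable $Y=\max_{i,t}m_{it}^2/(v_{it}+n^{-2})$ satisfies $\mathbb EY\le C\log n$.

Suppose the plan has read $S$ and next reads $i$. Under $f_0+g$, the conditional law of $z_i$ is normal, with variance in $[1,1+\Gamma_{ii}]$ and mean $\mu=\Gamma_{iS}(I+\Gamma_{SS})^{-1}z_S$. The conditional divergence at this step is at most $\mu^2/2+\Gamma_{ii}^2/4$. Furthermore,
$$\mu^2\le2(\Gamma_{iS}z_S)^2+2\|\Gamma_{iS}\|^2\|\Gamma_{SS}z_S\|^2\le2Y\left\{\|\Gamma_{iS}\|^2+n^{-2}+\|\Gamma_{iS}\|^2(\rho^2+n^{-1})\right\}.$$
Along any run, the terms $\|\Gamma_{iS}\|^2+\Gamma_{ii}^2$ sum to at most $\rho^2$. Hence
$$\mathrm{KL}\le C(\rho^2+n^{-1})(1+\rho^2)\log n.$$
If $r=O(n/\sqrt{d\log n})$ along a subsequence, then (2.8) and (2.12) give $\rho^2\le C\delta^2/\log n$. For small $\delta$, this contradicts Lemma 3. ∎

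## 3 Algorithm

The plan of Theorem 2 attains the threshold in part 2 of Theorem 3. Its steps are collected below.

**Algorithm 1.** *Ridge Parameter Selection with Multilevel Cluster Subsampling*

**Step 1.** Set $D=C\Lambda^2(n/r)\log^2n$ and form the grid $\{\lambda_k\}$. If it has one point, return $\widehat\lambda=0$. Otherwise put $W_{kl}=H_{\eta\lambda_l}-H_{\lambda_k}$ for $k\le l$.

**Step 2.** For each pair $k\le l$, compute (2.3) with $A=2\Lambda$, $v=V_l$ and $\alpha=\alpha_l$. At each level $j\le J$, draw $4^j$ uniform centers. For each center $i$, include each index $h$ independently with probability $\min\{1,m_j|(W_{kl})_{ih}|/A\}$.

**Step 3.** Read the selected responses. Compute the comparisons $T_{kl}$ from (2.4), (2.5) and (2.7), and return the $\lambda_k$ that minimizes $\max_lT_{kl}$.

All clusters are fixed before any response is read. A few large clusters measure bias that is spread out, and many small clusters find bias that is concentrated. One logarithm in the cost counts the levels, and the other prevents false detections among the many small clusters. The same two logarithms produce the lower bound through (2.10).

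The guarantees count responses, not arithmetic operations, and they assume a known noise variance. The constants have not been optimized. We have not determined the threshold for designs between the two classes in Theorem 3, nor the exact logarithmic factors for sequential plans.

## 4 Examples

**Case 1: discrete smoothing splines.** Let $\Delta$ be the cyclic first-difference matrix. For fixed $m\ge1$, take $X=\{I+n^{2m}(\Delta^\top\Delta)^m\}^{-1/2}$. The fitted vector minimizes
$$\|y-u\|^2+\lambda\left(\|u\|^2+n^{2m}\|\Delta^mu\|^2\right),$$
so this is a periodic Whittaker–Henderson smoother. The hat matrix is circulant with symbol
$$\varphi(\omega)=\frac1{(1+\lambda)\{1+|2a\sin(\omega/2)|^{2m}\}},\qquad a=n\left(\frac\lambda{1+\lambda}\right)^{1/(2m)}.$$

Each row is a periodization of the Fourier coefficients of $\varphi$. For $\lambda>0$ and $a'=\lceil a\rceil$, we have $\|\varphi\|_2^2\le C/a'$ and $\|\varphi'\|_2^2\le\|\varphi'\|_\infty\|\varphi'\|_1\le Ca'$. Splitting the sum at $|j|=a'$ and using the Cauchy–Schwarz inequality gives
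$$\sum_j|\widehat\varphi(j)|\le C\left(\sqrt{a'}\,\|\varphi\|_2+\|\varphi'\|_2/\sqrt{a'}\right)\le C.$$
Thus $\Lambda=O(1)$.

Choose $\bar\lambda$ so that $a=n^{1-\nu}$, where $0<\nu<2/3$. Then $d\asymp n^\nu$, and all leverage scores are equal. The frequencies of order $1/a$ give $\operatorname{tr}H^2(I-H)\asymp d$. The sequence is therefore regular. Its threshold is $n^{1-\nu/2}$ for unclustered plans and $n^{1-\nu}\log^2n$ for response-free plans. The cubic case $m=2$, at the usual scale $\nu=1/5$, gives $n^{9/10}$ and $n^{4/5}\log^2n$.

**Case 2: graph smoothing.** Let $\mathcal L$ be the Laplacian of a graph with nonnegative edge weights, and let $X=(I+\mathcal L)^{-1/2}$. Then $H_\lambda=\{(1+\lambda)I+\lambda\mathcal L\}^{-1}$ has nonnegative entries and row sums $1/(1+\lambda)$. Hence $\Lambda=1$, and Theorem 2 gives the remainder $C(n/r)\log^2n$ on every graph.

**Case 3: equal spectra with different thresholds.** Let $X$ be the indicator matrix of a one-way layout with $p\asymp n^\nu$ equal groups, where $0<\nu<2/3$. Take $\bar\lambda=n/p$. Then $H$ is half a projection, $d=p/2$ and $\Lambda=1$. The threshold for response-free plans is $n\log^2n/p$.

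Now multiply $X$ on the left by a uniformly random orthogonal matrix. The Gram matrix $X^\top X$ is unchanged, and the leverage scores remain of order $p/n$. By part 3 of Theorem 3, the threshold rises to $n/\sqrt p$. Thus the spectrum and the order of the leverage scores do not determine the cost of tuning.

## References

Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *Conference on Learning Theory*.

Chen, Y. and Zhang, N. (2022). Optimal subsampling for large sample ridge regression. arXiv:2204.04776.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.

Dereziński, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research* 19.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

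Gajjar, A., Kumar, S., Makkar, A., Musco, C. and Zhou, Y. (2026). Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Goldreich, O. (2017). *Introduction to Property Testing*. Cambridge University Press.

Golub, G. H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* 21.

Hall, P. and Robinson, A. P. (2009). Reducing variability of crossvalidation for smoothing-parameter choice. *Biometrika* 96.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* 12.

*How much is left to learn? Predicting model accuracy beyond the learning curve.* arXiv:2612.50236.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics* 2.

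Jamieson, K., Haas, D. and Recht, B. (2016). The power of adaptivity in identifying statistical alternatives. *Advances in Neural Information Processing Systems*.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics* 22.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Annals of Statistics* 14.

Liu, S. and Dobriban, E. (2020). Ridge regression: structure, cross-validation, and sketching. arXiv:1910.02373.

Ma, P., Mahoney, M. W. and Yu, B. (2015). A statistical perspective on algorithmic leveraging. *Journal of Machine Learning Research* 16.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15.

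Marron, J. S. (1987). Partitioned cross-validation. *Econometric Reviews* 6.

Robertson, A. (1959). Experimental design in the evaluation of genetic parameters. *Biometrics* 15.

Sun, X., Zhong, W. and Ma, P. (2021). An asymptotic and empirical smoothing parameters selection method for smoothing spline ANOVA models in large samples. *Biometrika* 108.

Sun, Y., Apley, D. W. and Staum, J. (2011). Efficient nested simulation for estimating the variance of a conditional expectation. *Operations Research* 59.

Wang, H., Yang, M. and Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association* 114.
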